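# THE REPLICA FORMULA FOR JOINT COMPRESSIVE MEASUREMENTS WITH SIDE INFORMATION: GAUSSIAN PROJECTIONS, REGULAR MULTI-INDEX CHANNELS AND ARBITRARY BOUNDED PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the information carried by Gaussian random projections of a signal and its side information when they may be sensed jointly. Each measurement is the output of a channel whose input is the vector of projections of a fixed number of signals. The signals may have any joint law with bounded energy, in any dimension. The channel must satisfy a regularity condition that holds for the usual exponential families. We prove that the mutual information from at most $M$ measurements is given by a min–max replica formula up to $O(M^{1-\gamma})$, uniformly in the law and the dimension. For all but a vanishing fraction of sample sizes, the minimizer gives the asymptotic Bayes prediction risk under bounded loss and, for identifiable channels, the reconstruction error. The channel term of the formula need not be concave. We handle this with an interpolation that preserves the order of positive semidefinite matrices.

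***Index Terms—*** Compressive sensing, side information, multi-index models, replica formula

## 1. INTRODUCTION

Side information can reduce the number of measurements needed to reconstruct or classify a signal. Wang, Renna, Yuan, Rodrigues, Calderbank and Carin [1] posed this problem for an arbitrary joint mixture law and arbitrary likelihoods acting on linear projections. They analyzed two cases. For a Gaussian mixture model (GMM) they located the low-noise phase transition of the minimum mean square error (MMSE); see also [2]. For exponential family side information they bounded the classification error. The performance of the general model at a given noise level was left open.

Exact answers are known for a single signal with independent entries. The replica prediction was proved for linear measurements in [3, 4] and for generalized linear measurements in [5]. Extensions cover particular dependent priors, such as random multi-layer networks [6] and rotationally invariant matrices [7]. Reeves [8] postulated formulas for tree networks, and identified concentration of the information density and a conditional central limit theorem as the properties on which they should rest.

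A further difficulty appears when one measurement depends on several projections, as in source separation, self-calibration and two-layer networks. The order parameter of such a *multi-index* model is a matrix, and the information in one measurement is not a concave function of it. The formula for independent rows was obtained in [9], by an interpolation that needs a technical hypothesis on the Jacobian of its path. For low-rank matrices and tensors in Gaussian noise, later work avoids such hypotheses through concavity of the mutual information in the signal-to-noise ratios [10, 11]. The corresponding concavity can fail for non-Gaussian channels [12].

In this work, we prove the formula for Gaussian projections, every regular channel with a fixed number of inputs, and every prior of bounded energy. Neither independence nor ergodicity of the signal is assumed. The main new step replaces the tangent used in adaptive interpolation [5] by the average gradient along a chord. The resulting flow preserves the matrix order, and this property takes the place of both concavity and the Jacobian condition.

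Several other steps adapt known ideas. The analysis of one added measurement follows [3, 13]. The partition of the prior is a form of information-spectrum slicing [14]. The lower bound is modeled on the duality argument of [10] and the comparison arguments of [11].

## 2. SYSTEM MODEL AND PROBLEM STATEMENT

Let $X\in\mathbb R^{n\times L}$ have law $\mu$. Its first column $x_1$ is the principal signal and the other columns are side information. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and assume that $\|X\|^2\le B$. Given $X$, the measurements are independent pairs
$$g_j\sim\mathcal N(0,I_n),\qquad y_j\sim p_{u_j},\qquad u_j=X^{\mathsf T}g_j\in\mathbb R^L. \tag{1}$$
The decoder knows $\mu$ and the channel $p$, and observes $Y_m=(g_j,y_j)_{j\le m}$.

We call the channel *regular* if the $p_u$ are positive densities with respect to a common measure and, for some $A$ and all $u,v$,
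$$\mathrm{KL}(p_u\|p_v)\le A\|u-v\|^2e^{A(\|u\|+\|v\|)},\qquad \int p_u\log^2\frac{p_u}{p_v}\le Ae^{A(\|u\|+\|v\|)}. \tag{2}$$
Regularity is assumed throughout, except in the last part of Corollary 2.

If the columns of $X$ occupy disjoint blocks of coordinates, the signals have independent projection matrices. If they occupy the same block, they share one. Different sensors are modeled by including a random sensor type in $y_j$. The model of [1], with Gaussian projections, has two blocks and two types, each type depending on one coordinate of $u_j$. In (1) a measurement may depend on all of them.

We study $I(X;Y_m)$ and the information density
$$\iota_m=\log\frac{dP_{Y_m|X}}{dP_{Y_m}}(Y_m).$$
For reconstruction we consider $\hat x_1(m)=\mathbb E[x_1|Y_m]$. For prediction we fix a loss $\ell(y,a)\in[0,1]$ with countably many actions $a$. We let $\mathrm{risk}(m)$ be the Bayes risk of predicting $y_{m+1}$ from $(Y_m,g_{m+1})$.

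## 3. GENERAL SIGNAL MODEL

The formula has one term for the channel and one for the prior. For $\rho\succeq0$, write $[0,\rho]$ for the set of symmetric $L\times L$ matrices $D$ with $0\preceq D\preceq\rho$.

Let $p_{\omega,D}$ be the output law when the input is $\mathcal N(\omega,D)$. For $D\in[0,\rho]$, draw $\omega\sim\mathcal N(0,\rho-D)$, then $U\sim\mathcal N(\omega,D)$, then $y\sim p_U$. Define
$$J(\rho,D)=I(U;y\,|\,\omega),\qquad \mathcal E(\rho,D)=\mathbb E\inf_a\int\ell(y,a)\,p_{\omega,D}(y).$$

The prior enters through denoising. For $S\succeq0$ let $Z_S=XS+WS^{1/2}$, where $W$ has independent standard Gaussian entries, and put
$$i_x(S)=\mathrm{KL}(P_{Z_S|X=x}\,\|\,P_{Z_S}).$$
Fix a budget $M\ge1$. For $m\le M$ define
$$V_x(m)=\min_{D\in[0,x^{\mathsf T}x]}\ \max_{S\in[0,\Lambda MI]}\Big\{i_x(S)-\tfrac12\langle S,D\rangle+mJ(x^{\mathsf T}x,D)\Big\}. \tag{3}$$
Here $\Lambda=\Lambda_0+1$, with $\Lambda_0=\Lambda_0(A,B,L)$ the constant of Lemma 1. Let $D^*(x,m)$ be any measurable choice of minimizer.

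**Theorem 1.** *There are $K=K(A,B,L)$ and $\gamma=\gamma(L)>0$ such that, for every channel satisfying (2), every $n$, every law $\mu$ with $\|X\|^2\le B$, and all $m\le M$,*
$$\mathbb E\,|\iota_m-V_X(m)|\le KM^{1-\gamma}.$$
*In particular, $|I(X;Y_m)-\mathbb EV_X(m)|\le KM^{1-\gamma}$.*

The optimization is carried out separately for each signal, since the components of a mixture can be in different phases.

Call $x_1$ *identifiable* if $p_{\omega,D}=p_{\omega',D'}$ implies $\omega_1=\omega_1'$. This is a property of the channel alone.

**Theorem 2.** *Fix $B$, $L$, a regular channel and a loss. The following limits hold as $M\to\infty$, uniformly in $n$ and in laws $\mu$ with $\|X\|^2\le B$. First,*
$$\frac1M\sum_{m<M}\Big|\mathrm{risk}(m)-\mathbb E\,\mathcal E\big(X^{\mathsf T}X,D^*(X,m)\big)\Big|\to0. \tag{4}$$
*Second, if $x_1$ is identifiable, then*
$$\frac1M\sum_{m<M}\mathbb E\,\Big|\,\|x_1-\hat x_1(m)\|^2-D^*_{11}(X,m)\Big|\to0. \tag{5}$$

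Thus the minimizer gives the realized error as well as the MMSE. The average over $m$ allows for the windows around phase transitions.

Uniformity in $\mu$ also covers class labels and uncompressed side information of any kind.

**Corollary 1.** *Under the assumptions of Theorem 1, let a label $C_1$ and a variable $Q$ be jointly independent of $Y_m$ given $X$. Let $V^Q$ denote (3) for the conditional law of $X$ given $Q$. Then*
$$\Big|I(C_1;Y_m|Q)-\mathbb E\big[V^Q_X(m)-V^{(Q,C_1)}_X(m)\big]\Big|\le2KM^{1-\gamma}.$$

This follows by applying Theorem 1 to both terms of $I(X;Y_m|Q)-I(X;Y_m|Q,C_1)$. It is informative for labels with entropy of order $M$, such as the list of classes of all patches of an image. It does not determine the error probability for a bounded number of classes.

## 4. JOINT GMM AND EXPONENTIAL FAMILY SIDE INFORMATION

Consider $p_u(y)=\exp(t(y)\cdot\eta(u)-F(\eta(u))+k(y))$, where $\nabla\eta(u)$ and $\nabla^2F(\eta(u))$ grow at most exponentially in $\|u\|$. With $\tau(u)=\nabla F(\eta(u))$,
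$$\log\frac{p_u}{p_v}=(t-\tau(u))\cdot(\eta(u)-\eta(v))+\mathrm{KL}(p_u\|p_v),$$
and $\mathrm{KL}(p_u\|p_v)\le(\tau(u)-\tau(v))\cdot(\eta(u)-\eta(v))$. Hence the channel is regular. This includes Gaussian noise, logistic outputs, and Poisson counts with exponential or softplus link. The principal signal is identifiable if some sensor type of positive probability is a Gaussian measurement, or such a Poisson measurement, of $u_1$. In both cases the output law determines the law of $u_1$.

Suppose the numbers $m_1,m_2$ of measurements of two types are prescribed. Random types with these proportions have counts that differ from them by $O(\sqrt M)$ in mean. By (8) below, each added measurement changes the information density by $O(1)$ in $L^1$. So Theorem 1 holds with $m_1J_1+m_2J_2$ in place of $mJ$.

For Gaussian noise on the first projection, $J=\frac12\log(1+D_{11}/\sigma^2)$, which is concave in $D$. Joint channels behave differently. Take $\rho=I_2$, $y=\pm1$ and
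$$p_u(y)=\tfrac12+\tfrac y4\tanh u_1\tanh u_2 .$$
At $D=\mathrm{diag}(1,0)$ and $D=\mathrm{diag}(0,1)$ the output is independent of $\omega$, so $J=I(U;y)$. At their midpoint it depends on $\omega$, so $J$ is strictly smaller. Thus $J$ is not concave.

For patch models the formula becomes single-letter.

**Corollary 2.** *Let $T$ be a random $n_0\times L$ matrix with $\mathbb Ee^{a\|T\|^2}<\infty$ for some $a>0$, for example a joint GMM. Put $\rho=\mathbb ET^{\mathsf T}T$ and $I_T(S)=I(T;TS^{1/2}+W)$. Let $\sqrt N X$ be a stack of $N$ independent copies of $T$, and let $m/N\to\alpha\in(0,\infty)$. For a regular channel,*
$$\frac1NI(X;Y_m)\to\min_{D\in[0,\rho]}\ \sup_{S\succeq0}\Big\{I_T(S)-\tfrac12\langle S,D\rangle+\alpha J(\rho,D)\Big\}. \tag{6}$$
*If $\rho$ is nonsingular, (6) also holds for every measurable channel with finitely many outputs.*

The last case includes quantizers and noiseless committee and parity machines.

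## 5. PROOFS

Below, $K$ denotes constants depending only on $A,B,L$, and $c$ denotes positive constants depending only on $L$. Both may change from line to line. We may assume that $M$ is large. Set
$$\delta=M^{-1/(L^2+L+3)},\qquad h=\delta^{1/2}M.$$

We use two standard tools. The first is the Efron–Stein inequality [15]: for a function $f$ of independent variables, $\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2$ whenever $f_j$ does not depend on the $j$th variable.

The second concerns Gaussian channels [16, 17]. For any prior with finite fourth moment, $I(X;Z_S)$ is concave on $S\succeq0$ with gradient $\frac12\mathbb E\Gamma$. Here $\Gamma$ is the posterior expectation of $(X-\hat X)^{\mathsf T}(X-\hat X)$, and $\hat X$ is the posterior mean. The derivative of $\operatorname{tr}\mathbb E\Gamma$ in the direction $I$ is $-\mathbb E\|\Sigma\|^2$, where $\Sigma$ is the posterior covariance of $\operatorname{vec}X$. Two independent observations with parameters $S$ and $P$ have their sum as a sufficient statistic, and this sum is a copy of $Z_{S+P}$.

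### 5.1. The channel term

**Lemma 1 (monotone chords).** *There is $\Lambda_0=\Lambda_0(A,B,L)$ with the following property. Let $\operatorname{tr}\rho\le B$ and $J=J(\rho,\cdot)$. For every $D\in[0,\rho]$ there is a map $r:[0,\rho]\to[0,\Lambda_0I]$ such that*
$$J(D')-J(D)=\tfrac12\langle r(D'),D'-D\rangle\quad\text{for all }D'\in[0,\rho],$$
*and $D'\preceq D''$ implies $r(D')\succeq r(D'')$. In particular, for $\epsilon\ge0$, $D'\preceq D+\epsilon I$ implies $J(D')\le J(D)+K\epsilon$.*

*Proof.* Let $P\succeq0$ and $D'+P\preceq\rho$. Write $U$ as a sum of independent centered Gaussians $\omega$, $\xi$ and a remainder, with covariances $\rho-D'-P$, $P$ and $D'$. By the chain rule,
$$J(D'+P)-J(D')=I(\xi;y|\omega)=I(\xi;y,\omega).$$
Increasing $D'$ amounts to hiding an independent summand of $\omega$, so it cannot increase the last expression. The increment is therefore nonnegative, nonincreasing in $D'$, and at most
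$$J(P)\le\mathbb E\,\mathrm{KL}(p_{\omega+\xi}\|p_\omega)\le\tfrac12\Lambda_0\operatorname{tr}P.$$
Here $\omega\sim\mathcal N(0,\rho-P)$, and the last inequality follows from (2) and defines $\Lambda_0$.

Work in the space of symmetric matrices on the range of $\rho$; the case $\rho=0$ is trivial. Let $\Xi$ have a smooth density compactly supported in the interior of $[0,\rho]$, and put $J_\tau(D')=\mathbb EJ((1-\tau)D'+\tau\Xi)$ for $0<\tau<1$. This function is smooth near $[0,\rho]$. By the properties of the increments, $2\nabla J_\tau$ takes values in $[0,\Lambda_0I]$ and reverses order. Hence
$$r_\tau(D')=2\int_0^1\nabla J_\tau\big((1-s)D+sD'\big)\,ds$$
has the required properties for $J_\tau$. As $\tau\to0$, $J_\tau\to J$ by the continuity proved in Lemma 2. Take a pointwise limit of $r_\tau$ along a subnet. ∎

**Lemma 2.** *The function $J$ is Hölder continuous with exponent $1/4$ on $\{0\preceq D\preceq\rho,\ \operatorname{tr}\rho\le B\}$, and $\mathcal E$ is continuous there.*

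*Further, let $X$ have a law $\pi$ with $\|X\|^2\le B$ under which all values of $X^{\mathsf T}X$ are within $L\delta$ of each other. Let $\hat X$ be its mean, $\xi=X-\hat X$, $\Gamma=\mathbb E\xi^{\mathsf T}\xi$, $\rho_\pi=\mathbb EX^{\mathsf T}X$, $\Sigma=\operatorname{Cov}(\operatorname{vec}X)$ and $\epsilon=\delta+\|\Sigma\|^{1/2}$. For one measurement $(g,y)$, let $P_g$ be the law of $y$ given $g$. Then*
$$\mathbb E\|\xi^{\mathsf T}\xi-\Gamma\|+\mathbb E\|P_g-p_{\hat X^{\mathsf T}g,\Gamma}\|_1+|I(X;y|g)-J(\rho_\pi,\Gamma)|\le K\epsilon^c.$$

*Proof.* Let $P,P'$ be random mixtures of the $p_u$. Suppose that their averaged mixing laws are mixtures of centered Gaussians whose covariances have trace at most $B$. We claim that
$$\mathbb E\,|\mathrm{KL}(P\|p_0)-\mathrm{KL}(P'\|p_0)|\le K(\mathbb E\|P-P'\|_1)^{1/2}. \tag{7}$$
Differentiating $v^2\log v^2$ shows that
$$|a\log a-b\log b|\le K|\sqrt a-\sqrt b|\,(\psi(a)+\psi(b))^{1/2},\qquad\psi(a)=1+a+a\log_+^2a.$$
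Take $a=P/p_0$ and $b=P'/p_0$. Since $\psi$ is convex, Jensen's inequality and (2) give $\mathbb E\int(\psi(a)+\psi(b))p_0\le K$. Cauchy–Schwarz now gives (7).

By Pinsker's inequality, $\|p_u-p_v\|_1\le K\|u-v\|e^{A(\|u\|+\|v\|)}$. Couple Gaussians through the square roots of their covariances, which are $\frac12$-Hölder functions of the covariances. This shows that $p_{\omega,D}$ is $L^1$-continuous in $(\omega,D)$ and that $\mathcal E$ is continuous. Applying (7) to both terms of
$$J(\rho,D)=\mathbb E\,\mathrm{KL}(p_U\|p_0)-\mathbb E\,\mathrm{KL}(p_{\omega,D}\|p_0)$$
gives the Hölder bound.

For the second part, note that
$$\xi^{\mathsf T}\xi-\Gamma=X^{\mathsf T}X-\rho_\pi-\hat X^{\mathsf T}\xi-\xi^{\mathsf T}\hat X.$$
Also $\mathbb E\|\hat X^{\mathsf T}\xi\|^2\le K\|\Sigma\|$, and $\mathbb E\|\xi^{\mathsf T}\xi'\|^2\le K\|\Sigma\|^2$ for an independent copy $\xi'$. So $\mathbb E\|\xi^{\mathsf T}\xi-\Gamma\|+\mathbb E\|\xi^{\mathsf T}\xi'\|\le K\epsilon$.

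Let $\chi_g$ be the characteristic function of $\xi^{\mathsf T}g$ given $g$. Then
$$\mathbb E|\chi_g(t)-e^{-t^{\mathsf T}\Gamma t/2}|^2=\mathbb Ee^{-\|(\xi-\xi')t\|^2/2}-2e^{-t^{\mathsf T}\Gamma t/2}\,\mathbb Ee^{-\|\xi t\|^2/2}+e^{-t^{\mathsf T}\Gamma t}\le K\epsilon\|t\|^2.$$
Convolve both the conditional law of $\xi^{\mathsf T}g$ and $\mathcal N(0,\Gamma)$ with $\mathcal N(0,\tau^2I)$, where $\tau\le1$. By Plancherel's theorem, the resulting densities have mean squared $L^2$ distance at most $K\epsilon\tau^{-L-2}$. Use Cauchy–Schwarz on the ball of radius $1/\tau$ and Chebyshev's inequality outside it. The mean $L^1$ distance is then at most $K(\epsilon^{1/2}\tau^{-L-1}+\tau^2)$.

Shifting by $\hat X^{\mathsf T}g$ and applying the channel does not increase this distance. The convolution changes each output law by at most $K\tau$ in mean. We may assume $\epsilon\le1$, and $\tau=\epsilon^{1/(2L+4)}$ bounds the second term in the lemma.

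Finally, $I(X;y|g)=\mathbb E\,\mathrm{KL}(p_{X^{\mathsf T}g}\|p_0)-\mathbb E\,\mathrm{KL}(P_g\|p_0)$, and $\hat X^{\mathsf T}g\sim\mathcal N(0,\rho_\pi-\Gamma)$. Compare the two terms with those of $J(\rho_\pi,\Gamma)$ using (7). ∎

### 5.2. Partition of the prior

Let $\iota(k,S)$ be the information density of $(Y_k,Z_S)$ and let $i_x(k,S)=\mathbb E[\iota(k,S)|X=x]$. Thus $i_x(0,S)=i_x(S)$.

**Lemma 3.** *The ball $\|x\|^2\le B$ has a partition into $N_0\le e^{K\delta M}$ cells, in each of which $x^{\mathsf T}x$ varies by at most $L\delta$, with the following property. Call a cell $\Omega$ heavy if $\mu(\Omega)\ge1/(MN_0)$, and let $\iota_\Omega$ be the information density for the prior $\mu(\cdot|\Omega)$. For every heavy $\Omega$, $x\in\Omega$, $k\le M$ and $S\in[0,\delta^{-1}MI]$,*
$$\mathbb E\big[\,|\iota(k,S)-i_x(k,S)|+|\iota_\Omega(k,S)-i_x(k,S)|\ \big|\ X\in\Omega\big]\le K\delta M.$$

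*Proof.* Fix $X=x$ and add an independent observation with likelihood $q_x$. If $\pi$ is the previous posterior, $\iota$ increases by $\Delta=-\log\int(q_{x'}/q_x)\,\pi(dx')$. We have $\mathbb Ee^{-\Delta}\le1$ and $\Delta\le\int\log(q_x/q_{x'})\,\pi(dx')$. Therefore
$$0\le\mathbb E\Delta\le\sup_{x'}\mathrm{KL}(q_x\|q_{x'}),\qquad\mathbb E\Delta^2\le2+\sup_{x'}\mathbb E\log^2(q_x/q_{x'}). \tag{8}$$
Both bounds are at most $K$ for a measurement, and for $Z_P$ with $P\preceq I$. For general $P$ the first is at most $2B\|P\|$. So $i_x$ is $K$-Lipschitz in $(k,S)$; to compare $S$ and $S'$, pass through $S+\|S-S'\|I$. Splitting $Z_S$ into $\lceil M/\delta\rceil$ equal independent pieces, Efron–Stein gives
$$\operatorname{Var}(\iota|X)\le KM/\delta\le K(\delta M)^2.$$

Take a $\delta M$-net of the parameters $(k,S)$, with at most $K\delta^{-1-L(L+1)}$ points. Define the cells by the integer parts of the entries of $x^{\mathsf T}x/\delta$ and of the values $i_x(k,S)/(\delta M)$ on the net. Then $\log N_0\le K\delta^{-2-L(L+1)}=K\delta M$. Within a cell, each $i_x(k,S)$ varies by at most $K\delta M$. This proves the bound for $\iota$.

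Finally, $\iota-\iota_\Omega$ is the log-likelihood ratio of the data law given $\Omega$ to the unconditional data law. It is at most $\log(1/\mu(\Omega))$, and $\mathbb E[e^{-(\iota-\iota_\Omega)}|\Omega]\le1$. Hence
$$\mathbb E\big[|\iota-\iota_\Omega|\,\big|\,\Omega\big]\le1+\log(1/\mu(\Omega)), \tag{9}$$
which is at most $K\delta M$ for a heavy cell. ∎

### 5.3. One additional measurement

In Sections 5.3–5.5 the prior is $\mu(\cdot|\Omega)$ for a fixed heavy cell. Put $\rho=\mathbb EX^{\mathsf T}X$, $J=J(\rho,\cdot)$ and
$$I(k,S)=I(X;Y_k,Z_S),\qquad G(k,S)=I(k+1,S)-I(k,S).$$
Let $\Gamma$ and $\Sigma$ refer to the posterior given $(Y_k,Z_S)$, and let $\bar\Gamma(k,S)=\mathbb E\Gamma\in[0,\rho]$. Both $\bar\Gamma$ and $G$ are nonincreasing in $S$. For $G$ this holds because $G=I(X;O)-I(O;Y_k,Z_S)$, where $O$ is the next measurement. By Lemma 3, in its parameter range,
$$\mathbb E|\iota_\Omega(k,S)-I(k,S)|\le K\delta M,\qquad\sup_{x\in\Omega}|i_x(k,S)-I(k,S)|\le K\delta M. \tag{10}$$

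**Lemma 4.** *Let $k<M$ and $S\in[0,(2\delta)^{-1}MI]$, and let $u$ be uniform on $[0,h]$. At the parameters $(k,S+uI)$, averaging also over $u$,*
$$\mathbb E\|\Sigma\|^{1/2}+\mathbb E\|\Gamma-\bar\Gamma\|+\mathbb E|G-J(\bar\Gamma)|\le K\delta^c. \tag{11}$$
*Consequently,*
$$G(k,S+hI)\le J(\bar\Gamma(k,S))+K\delta^c,\qquad G(k,S)\ge J(\bar\Gamma(k,S+hI))-K\delta^c. \tag{12}$$

*Proof.* Integrating the derivative of $\operatorname{tr}\bar\Gamma$ gives $\mathbb E\|\Sigma\|^2\le B/h$.

Put $S'=S+uI$, $b=\delta^{3/4}M$ and $P=bvv^{\mathsf T}$, where $v$ is a unit vector. Under the posterior at $(k,S')$, an extra observation $Z_P$ carries information at most $\frac12\langle P,\Gamma\rangle$. Thus
$$v^{\mathsf T}\Gamma v\ge\frac2b\,\mathbb E\big[\iota_\Omega(k,S'+P)-\iota_\Omega(k,S')\,\big|\,Y_k,Z_{S'}\big].$$
By (10), the right side is within $K\delta^{1/4}$ in $L^1$ of
$$\frac2b\big(I(k,S'+P)-I(k,S')\big)\ge v^{\mathsf T}\bar\Gamma(k,S'+bI)v.$$
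The mean absolute value of a centered variable is twice the mean of its negative part. So for fixed $u$,
$$\mathbb E|v^{\mathsf T}(\Gamma-\bar\Gamma)v|\le2\operatorname{tr}\big(\bar\Gamma(k,S')-\bar\Gamma(k,S'+bI)\big)+K\delta^{1/4}.$$
The trace averages over $u$ to at most $Bb/h=B\delta^{1/4}$. Finitely many $v$ control the norm of a symmetric matrix, which bounds the second term of (11).

For the third term, apply Lemma 2 to the posterior, and use $\|\rho_\pi-\rho\|\le L\delta$ and the Hölder continuity of $J$. Then (12) follows from the monotonicity of $G$, $\bar\Gamma$ and $J$. ∎

Define
$$R(D)=\max_{S\in[0,\Lambda MI]}\{I(0,S)-\tfrac12\langle S,D\rangle\},\qquad V(m)=\min_{D\in[0,\rho]}\{R(D)+mJ(D)\}.$$
The function $R$ is convex, with $0\le R\le KM$ on $[0,\rho]$ and $R(\rho)=0$.

### 5.4. Upper bound

**Lemma 5.** *For $m\le M$, $P\in[0,MI]$ and $D\in[0,\rho]$,*
$$I(m,P)\le R(D)+mJ(D)+\tfrac12\langle P,D\rangle+KM\delta^c.$$

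*Proof.* Let $r$ be the map of Lemma 1 for this $D$. We remove the measurements one at a time and replace them by Gaussian observations. For $u\ge0$ set $S_m(u)=P+uI$. For $k=m-1,\dots,0$ set
$$D_k(u)=\bar\Gamma(k,S_{k+1}(u)),\qquad r_k(u)=r(D_k(u)),\qquad S_k(u)=S_{k+1}(u)+r_k(u).$$
Both $\bar\Gamma(k,\cdot)$ and $r$ reverse order. By downward induction on $k$,
$$S_k(u')-S_k(u)\succeq(u'-u)I\qquad(u'\ge u). \tag{13}$$

Let $u\le H:=\delta^{1/4}M$, so that all $S_k(u)$ lie in the range of Lemma 4. Since $r_k\preceq hI$, (12) and the gradient formula give
$$I(k+1,S_{k+1}+hI)-I(k,S_k+hI)\le J(D_k)-\tfrac12\langle r_k,\bar\Gamma(k,S_{k+1}+2hI)\rangle+K\delta^c.$$
By (13), $\bar\Gamma(k,S_{k+1}(u)+2hI)\succeq D_k(u+2h)$. By Lemma 1,
$$J(D_k)-\tfrac12\langle r_k,D_k\rangle=J(D)-\tfrac12\langle r_k,D\rangle.$$
The increment is therefore at most
$$J(D)-\tfrac12\langle r_k,D\rangle+\tfrac12\Lambda_0\operatorname{tr}\big(D_k(u)-D_k(u+2h)\big)+K\delta^c.$$

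The function $\operatorname{tr}D_k$ is nonincreasing with values in $[0,B]$. So the trace above averages over $u\in[0,H]$ to at most $2Bh/H=2B\delta^{1/4}$. Sum over $k$, and choose $u$ for which the sum of the traces is at most its average. With $\tilde S=\sum_kr_k(u)$, we obtain
$$I(m,P)\le I\big(0,P+\tilde S+(u+h)I\big)-\tfrac12\langle\tilde S,D\rangle+mJ(D)+KM\delta^c.$$
Dropping $(u+h)I$ costs at most $B(H+h)/2$. Since $P+\tilde S\preceq\Lambda MI$, we have $I(0,P+\tilde S)\le R(D)+\frac12\langle P+\tilde S,D\rangle$, and the lemma follows. ∎

### 5.5. Lower bound

**Lemma 6.** *For $m\le M$, $I(m,0)\ge V(m)-KM\delta^c$.*

*Proof.* Since $V(m)\le mJ(\rho)\le Km$, we may assume $m\ge\sqrt M$. Put $\kappa=\delta^{1/6}$. For $0\le k\le m$ and $S\succeq0$, define
$$\varphi_k(S)=\min_{D\in[0,\rho]}\Big\{\tfrac12\langle S,D\rangle+\big(1-\tfrac km\big)R(D)+\kappa M\|D\|^2\Big\},$$
$$f_k(S)=I(k,S)+\kappa\operatorname{tr}S-\varphi_k(S),\qquad\theta_k=\min_{S\succeq0}f_k(S).$$
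We have $0\le\varphi_k\le KM$. So the minimum is attained, and every minimizer has $\operatorname{tr}S\le KM/\kappa$, within the range of Lemma 4. Also $|f_{k+1}-f_k|\le K+KM/m\le Kh$.

Clearly $\theta_m\le f_m(0)=I(m,0)$. For any $S$, take $D=\bar\Gamma(0,S)$. Concavity of $I(0,\cdot)$ gives $R(D)\le I(0,S)-\frac12\langle S,D\rangle$. Hence $\varphi_0(S)\le I(0,S)+\kappa MB^2$, and $\theta_0\ge-\kappa MB^2$.

Now let $S$ minimize $f_{k+1}$ and let $D$ attain $\varphi_k(S)$. Then
$$\theta_{k+1}-\theta_k\ge f_{k+1}(S)-f_k(S)\ge G(k,S)+R(D)/m. \tag{14}$$
For $P\succeq0$ we have $f_k(S+P)\ge f_k(S)-Kh$. Strong convexity in the definition of $\varphi_k$ gives
$$\varphi_k(S+P)-\varphi_k(S)\ge\tfrac12\langle P,D\rangle-\frac{\|P\|^2}{16\kappa M}.$$
Combining these two facts,
$$\begin{aligned}\tfrac12\langle P,\bar\Gamma(k,S+hI)\rangle&\ge I(k,S+hI+P)-I(k,S+hI)\\&\ge I(k,S+P)-I(k,S)-Bh/2\\&\ge\tfrac12\langle P,D\rangle-\frac{\|P\|^2}{16\kappa M}-\kappa\operatorname{tr}P-Kh.\end{aligned}$$
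Take $P=\kappa^2Mvv^{\mathsf T}$ for unit vectors $v$. Since $h=\kappa^3M$, this gives $\bar\Gamma(k,S+hI)\succeq D-K\kappa I$.

By (12) and Lemma 1, $G(k,S)\ge J(D)-K\delta^c$. Then (14) yields $\theta_{k+1}-\theta_k\ge V(m)/m-K\delta^c$. Sum over $k$. ∎

### 5.6. Proof of Theorem 1

Let $x$ lie in a heavy cell. The sets $[0,x^{\mathsf T}x]$ and $[0,\rho]$ are the images of $[0,I]$ under conjugation by $(x^{\mathsf T}x)^{1/2}$ and $\rho^{1/2}$. So every point of either set is within $K\sqrt\delta$ of a point of the other. The function $R$ is $KM$-Lipschitz. By (10) and Lemma 2, the objectives minimized in $V_x(m)$ and $V(m)$ differ by at most $KM\delta^c$ at such a pair of points. Hence $|V_x(m)-V(m)|\le KM\delta^c$.

Lemmas 5 and 6 give $|I(m,0)-V(m)|\le KM\delta^c$. By Lemma 3 and (10), $\iota_m$ is within $K\delta M$ of $I(m,0)$ in $L^1$, conditionally on the cell. The cells that are not heavy have total mass at most $1/M$, and on them $\mathbb E[|\iota_m|\,|\,X]+|V_X(m)|\le KM$ by (8). ∎

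### 5.7. Proof of Theorem 2

Consider any sequence of priors with $M\to\infty$. Let $m$ be uniform on $\{0,\dots,M-1\}$ and known to the decoder. Fix $c\le1$ such that the errors in Sections 5.4–5.6 are at most $KM\delta^c$, and put $w=\lceil M\delta^{c/2}\rceil$. Those errors are $o(w)$, and $w=o(M)$.

Give the decoder a hint $\mathcal H$, consisting of the cell of $X$, a uniform $u\in[0,h]$, and $Z_{(w+u)I}$. Let $\tilde X$ and $\Gamma$ be the posterior mean and error matrix given $(Y_m,\mathcal H)$.

*Step 1: the error with the hint.* Work in a heavy cell and write $\bar\Gamma=\bar\Gamma(m,(w+u)I)$. By Section 5.6, $D^*=D^*(X,m)$ is within $K\sqrt\delta$ of some $D^\circ\in[0,\rho]$ with $R(D^\circ)+mJ(D^\circ)\le I(m,0)+o(w)$. Lemma 5 then gives, for $k\le M$ and $P\in[0,MI]$,
$$I(k,P)\le I(m,0)+(k-m)J(D^\circ)+\tfrac12\langle P,D^\circ\rangle+o(w). \tag{15}$$

First take $k=m$ and $P=wvv^{\mathsf T}$. Since $I(m,P)-I(m,0)\ge\frac12\langle P,\bar\Gamma\rangle$, we get $\bar\Gamma\preceq D^\circ+o(1)I$. In particular $J(\bar\Gamma)\le J(D^\circ)+o(1)$.

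Next take $k=m-w$ and $P=0$, for $m\ge w$. Averaging (15) over $m$ gives $\mathbb EJ(D^\circ)\le I(M,0)/M+o(1)$. On the other hand, (11) and telescoping give
$$\mathbb EJ(\bar\Gamma)=\mathbb EG(m,(w+u)I)+o(1)\ge I(M,0)/M-o(1).$$
Hence $\mathbb E|J(D^\circ)-J(\bar\Gamma)|\to0$, uniformly over heavy cells.

By (11), every limit in law $(\rho,\Gamma,D^*)$ of the bounded triple $(X^{\mathsf T}X,\Gamma,D^*)$ therefore satisfies $\Gamma\preceq D^*\preceq\rho$ and $J(\rho,\Gamma)=J(\rho,D^*)$. Given such a triple, take independent $\omega\sim\mathcal N(0,\rho-D^*)$ and $\xi\sim\mathcal N(0,D^*-\Gamma)$. The difference of the two values of $J$ is $\mathbb E\,\mathrm{KL}(p_{\omega+\xi,\Gamma}\|p_{\omega,D^*})$. So these two output laws agree almost surely.

It follows that $\mathcal E(\rho,\Gamma)=\mathcal E(\rho,D^*)$. Under identifiability it also follows that $\xi_1=0$, that is, $\Gamma_{11}=D^*_{11}$. Along the original sequence, the corresponding differences thus tend to zero in probability.

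*Step 2: removing the hint.* Let $g=g_{m+1}$, and let $P_g$ now be the law of $y_{m+1}$ given $(Y_m,g)$. By the chain rule, the average over $m$ of $I(\mathcal H;y_{m+1}|Y_m,g)$ is at most
$$\frac{I(\mathcal H;X)}M\le\frac{\log N_0+B(w+h)/2}M\to0.$$
Pinsker's inequality, Lemma 2 and (11) give
$$\mathbb E\|P_g-p_{\tilde X^{\mathsf T}g,\Gamma}\|_1\to0. \tag{16}$$
The functional $P\mapsto\inf_a\int\ell(y,a)P(y)$ is 1-Lipschitz in $L^1$. Also $\tilde X^{\mathsf T}\tilde X+\Gamma$ is within $L\delta$ of $X^{\mathsf T}X$. Together with Step 1, this proves (4).

For (5), draw a second hint, conditionally independent of the first given $Y_m$, with posterior quantities $\tilde X'$ and $\Gamma'$. By (16), $p_{\tilde X^{\mathsf T}g,\Gamma}$ and $p_{\tilde X'^{\mathsf T}g,\Gamma'}$ have vanishing mean $L^1$ distance. Their parameters are tight. On a compact set of parameters with $|\omega_1-\omega_1'|\ge\epsilon$, that distance is bounded below, by continuity and identifiability.

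Hence $g^{\mathsf T}(\tilde x_1-\tilde x_1')\to0$ in probability. The vectors $\tilde x_1,\tilde x_1'$ are bounded and independent of $g$, so
$$\mathbb E\|\tilde x_1-\hat x_1(m)\|^2=\tfrac12\mathbb E\|\tilde x_1-\tilde x_1'\|^2\to0.$$
Finally, $\|x_1-\tilde x_1\|^2-\Gamma_{11}\to0$ in $L^1$ by Lemma 2 and (11). With Step 1, this proves (5). ∎

### 5.8. Proof of Corollary 2

Take $M=m$, $B=\operatorname{tr}\rho+1$ and $\Omega=\{\|X\|^2\le B\}$, so that $\mu(\Omega)\to1$. By the law of large numbers, $X^{\mathsf T}X\to\rho$ and $i_X(NS)/N\to I_T(S)$ in probability. By (9), the same holds for the prior $\mu(\cdot|\Omega)$, and by the Lipschitz bound it holds locally uniformly in $S$. Moreover,
$$0\le I(X;Y_m)-\mu(\Omega)I(X;Y_m|\Omega)\le\log2+Km\,\mathbb E\big[1_{\Omega^c}e^{K\|X\|^2}\big]=o(N).$$
The last step uses Cauchy–Schwarz, since $\mathbb Ee^{2K\|X\|^2}$ is bounded for large $N$. Theorem 1 now gives (6) with $S$ restricted to $[0,\Lambda\alpha I]$.

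Removing this restriction cannot decrease the value. Conversely, let $(D,S)$ be optimal for the restricted problem, and put $D'=2\nabla I_T(S)\in[0,\rho]$. The matrix $\alpha r(D')$ from Lemma 1 is feasible, so first-order optimality of $S$ gives
$$\alpha\big(J(\rho,D')-J(\rho,D)\big)\le\tfrac12\langle S,D'-D\rangle.$$
By concavity, $S$ attains the unrestricted supremum at $D'$. The unrestricted objective at $D'$ is therefore at most the restricted value. This proves (6).

Now let the output alphabet $\mathcal Y$ be finite and $\rho$ nonsingular. Given $\epsilon\in(0,\frac12)$, choose a channel $p'$ whose probabilities are Lipschitz in $u$ and bounded away from zero, with $\mathbb E\|p_U-p'_U\|_1<\epsilon$ for $U\sim\mathcal N(0,\rho)$. This channel is regular.

The law of $X^{\mathsf T}g$ tends to $\mathcal N(0,\rho)$ in total variation. So for large $N$ the two outputs can be coupled to differ with probability at most $\epsilon$. Let $h_2$ be the binary entropy function. By Fano's inequality, replacing $p$ by $p'$ changes both $I(X;Y_m)/m$ and $J(\rho,D)$ by at most $2(h_2(\epsilon)+\epsilon\log|\mathcal Y|)$, uniformly in $D$. Let $\epsilon\to0$. ∎

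## 6. CONCLUSION

For Gaussian projections, a fixed number of signals of bounded energy, and a regular joint channel, compressive measurement with side information reduces at leading order to Gaussian denoising and a finite-dimensional optimization. The reduction is uniform in the joint law and the dimension. It gives the mutual information at every sample size. At most sample sizes it also gives the prediction risk and, for identifiable channels, the reconstruction error. Designed projections, a growing number of signals, and noise that vanishes with $M$ are not covered.
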